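# Convexified entropic min-max problems and limit cycles of the Best Response flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Best Response flow solves a non-convex-non-concave min-max problem over probability measures once entropic regularization has made the problem strongly convex-concave. For single-agent optimization it does. For games it does not: the flow can have a large attracting periodic orbit, however far the regularization exceeds the level needed for convexity. We then determine the exact threshold. Suppose that regularization $\varepsilon_i$ convexifies the cost of player $i$, who uses regularization $\sigma_i$ and learning rate $\alpha_i$, and whose best responses differ from one another by a factor of at most $R_i$. Let $\Theta$ be the average of the two numbers $\frac{\varepsilon_i}{\sigma_i}\frac{R_i-1}{\log R_i}$, weighted by the learning rates. If $\Theta<1$, every trajectory approaches the fixed points of the flow, exponentially fast when the game is convexified. For every choice of parameters with $\Theta>1$, in every dimension and for all admissible reference measures, some smooth game has an attracting cycle. In particular, when the flat derivatives are bounded by $C_F$, the critical regularization is of order $C_F/\log(1+C_F/\varepsilon)$ rather than $\varepsilon$.

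## 1 Introduction

We study the zero-sum game
$$
\min_{\nu_1\in\mathcal P_1(\mathbb R^d)}\ \max_{\nu_2\in\mathcal P_1(\mathbb R^d)}F^\sigma(\nu_1,\nu_2),\qquad F^\sigma:=F+\sigma_1\mathrm{KL}(\nu_1|\xi_1)-\sigma_2\mathrm{KL}(\nu_2|\xi_2),\tag{1}
$$
where $\sigma_1,\sigma_2>0$, the $\xi_i$ are reference probability measures, and $F$ need not be convex-concave. We write $z=(\nu_1,\nu_2)$. The players' costs are $F_1=F$ and $F_2=-F$, and their flat derivatives are $g_i=\delta F_i/\delta\nu_i$.

**Definition 1.1 (Best Response flow).** For learning rates $\alpha_1,\alpha_2>0$, the Best Response operators and the Best Response flow are
$$
\Psi_i[z](\mathrm dx)\propto e^{-g_i(z,x)/\sigma_i}\,\xi_i(\mathrm dx),\qquad \mathrm d\nu_{i,t}=\alpha_i\big(\Psi_i[z_t]-\nu_{i,t}\big)\mathrm dt,\qquad i=1,2.\tag{2}
$$

Chen, Ren and Wang [2] introduced this flow for convex mean-field optimization. Lascu, Majka and Szpruch [8] proved exponential convergence to the mixed Nash equilibrium (MNE) of (1) for convex-concave $F$, equal learning rates and any positive regularization. Lascu and Majka [7] removed the convexity assumption by choosing the regularization so large that $(\Psi_1,\Psi_2)$ is a Wasserstein contraction. Their bound on $\sigma_i$ grows with the Lipschitz constant of the flat derivatives, the first moment of $\xi_i$ and the ratio of the learning rates.

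### 1.1 Convexified min-max problems

Remark A.1 of [7] considers another way to choose the regularizer in the single-agent setting, namely to make $F^\sigma$ strongly convex. It leaves open whether the flow then converges. We ask the corresponding question for games:

*If $F^\sigma$ is strongly convex-concave, does the Best Response flow find its unique MNE? If not, how much more regularization is needed?*

Earlier work suggests a positive answer. Exact best response dynamics converge in convex-concave games on compact convex sets, both for equal speeds [6] and for unequal speeds [3, Theorem 4.1]. In finite population games, the noise in a perturbed best response provides a surplus of passivity that can offset a lack of monotonicity [10]. Local strong convexity of the regularized objective also gives local convergence of mean-field Langevin dynamics [12].

The answer is nevertheless negative. The operator $\Psi_i$ linearizes $F_i$ but not the entropy. Convexity of $F^\sigma$ involves the curvature of the entropy at the current strategy. The flow only feels the average curvature between the current strategy and its best response, which can be much smaller.

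### 1.2 Our contribution

- We prove convergence under the single condition $\Theta<1$, with $\Theta$ defined in (3) below (Theorem 2.6). The condition involves neither the Lipschitz constant nor the moments of the reference measures, and it allows one player to remain non-convex after regularization.
- We prove that the condition is sharp. For every choice of the eight parameters $(\varepsilon_i,\sigma_i,R_i,\alpha_i)_{i=1,2}$ with $\Theta>1$, some game has an attracting cycle (Theorem 3.1). Cycles of total variation diameter greater than $2/3$ occur for every value of $\sigma/\varepsilon$ (Theorem 3.2).
- We show that convexification does suffice for a single agent (Proposition 2.5), and for games after an explicit correction of the Best Response operator (Proposition 2.7).

The entropy part of our Lyapunov function comes from [5, 8]. Adding a multiple of the payoff to such a function is an idea of Brayton and Moser [1], which Seung [11] used for Euclidean gradient descent-ascent. Games built around a prescribed cycle appear in [3] for other classes of concave games, and oscillations of Langevin descent-ascent were found in [9]. What is new here is the loss factor $(R-1)/\log R$, together with a construction that attains it in zero-sum games, including strongly convex-concave ones.

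## 2 Assumptions and main results on convergence

### 2.1 Notation and main results

We set $\mathcal W(z,z')=\sum_i\mathcal W_1(\nu_i,\nu_i')$ and $\mathrm{TV}(z,z')=\sum_i\mathrm{TV}(\nu_i,\nu_i')$, where $\mathrm{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$. Flat derivatives are normalized by $\int g_i(z,x)\nu_i(\mathrm dx)=0$. Our first assumption is the setting of [7, Section 3].

**Assumption 2.1 (Regularity).** There are $C_F,L_F>0$ such that, for $i=1,2$ and all $z,z',x,x'$,
$$|g_i(z,x)|\le C_F,\qquad |g_i(z,x)-g_i(z',x')|\le L_F\big(|x-x'|+\mathcal W(z,z')\big).$$
Moreover, $\xi_i=e^{-U^{\xi_i}}\mathrm dx$, where $U^{\xi_i}$ is bounded below and grows at least linearly.

Under this assumption, (2) has a unique global solution from every initial condition in $\mathcal P_1(\mathbb R^d)^2$ [7, Appendix C].

**Assumption 2.2 (Degree of non-convexity).** There are $\varepsilon_1,\varepsilon_2\ge0$ such that $\nu_i\mapsto F_i(z)+\varepsilon_i\mathrm{KL}(\nu_i|\xi_i)$ is convex for every fixed strategy of the opponent.

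We call the game *convexified* if $\sigma_i>\varepsilon_i$ for both players. Then $F^\sigma$ is strongly convex-concave relative to $\mathrm{KL}$, and hence relative to $\mathrm{TV}^2$.

**Assumption 2.3 (Range of the responses).** There are $R_1,R_2>1$ such that $\Psi_i[z]\le R_i\Psi_i[z']$ for all $z,z'$.

This assumption only names a constant, since Assumption 2.1 implies it with $R_i=e^{4C_F/\sigma_i}$. We define
$$
\Lambda(R):=\frac{R-1}{\log R},\qquad \theta_i:=\frac{\varepsilon_i}{\sigma_i}\Lambda(R_i),\qquad \Theta:=\frac{\alpha_1\theta_1+\alpha_2\theta_2}{\alpha_1+\alpha_2}.\tag{3}
$$

**Lemma 2.4 (Existence and uniqueness of the MNE).** Let Assumptions 2.1, 2.2 hold. A convexified game has a unique MNE $z^*$, which is also the unique fixed point of $(\Psi_1,\Psi_2)$.

We first treat the single-agent question.

**Proposition 2.5 (Single-agent optimization).** Let Assumptions 2.1, 2.2 hold, with $F$ independent of $\nu_2$. If $\sigma_1>\varepsilon_1$, then $\nu_{1,t}$ converges exponentially in $\mathrm{TV}$ and $\mathcal W_1$ to the minimizer of $F+\sigma_1\mathrm{KL}(\cdot|\xi_1)$, from every initial condition.

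**Theorem 2.6 (Convergence below the threshold).** Let Assumptions 2.1–2.3 hold with $\Theta<1$, and let $(z_t)$ be any solution of (2).

1. The $\mathcal W$-distance from $z_t$ to the set of fixed points of $(\Psi_1,\Psi_2)$ tends to zero.
2. If the game is convexified, there are $C,c>0$ such that $\mathrm{TV}(z_t,z^*)+\mathcal W(z_t,z^*)\le Ce^{-ct}$.
3. If $\theta_1,\theta_2<1$, then part 2 holds for every $c<\frac12\min_i\alpha_i(1-\theta_i)$.

The factor $\Lambda$ disappears if the part of the entropy that convexifies $F_i$ is linearized together with $F_i$.

**Proposition 2.7 (A corrected flow).** Let Assumptions 2.1, 2.2 hold for a convexified game. In (2), replace $\Psi_i$ by
$$
\widetilde\Psi_i[z]\propto\exp\Big(-\frac{g_i(z,\cdot)+\varepsilon_i\log(\mathrm d\nu_i/\mathrm d\xi_i)}{\sigma_i-\varepsilon_i}\Big)\xi_i .
$$
If the functions $\log(\mathrm d\nu_{i,0}/\mathrm d\xi_i)$ are bounded, this flow exists for all times and $\mathrm{TV}^2(z_t,z^*)\le Ce^{-t\min_i\alpha_i}$.

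The proofs are in Appendix A.

### 2.2 Comparison to the contraction regime

Theorem 3.3 of [7] requires
$$\sigma_i>2C_F+2e(e+1)L_F\frac{\alpha_i}{\min_j\alpha_j}\int|x|\,\xi_i(\mathrm dx).$$
It does not use Assumption 2.2, so the two sets of hypotheses are different. In the contraction argument, unequal learning rates always carry a cost. By Theorem 2.6 they carry none when $\theta_1,\theta_2<1$, and they help when the faster player has the smaller $\theta_i$. For example, if $F$ is concave in $\nu_2$, part 1 applies for arbitrary $\sigma_1,\sigma_2>0$ as soon as $\alpha_2/\alpha_1>\theta_1-1$.

**Remark 2.8.** Suppose that the second derivative of $F_i$ along every segment $\nu_i+sh$ is at least $-\varepsilon_i\|h\|_1^2$. This is stronger than Assumption 2.2. The proof then gives Theorem 2.6 with $\Lambda(R_i)$ replaced by $1$, in analogy with the passivity surplus of [10].

An example is the softmax bandit game of [7], with a bounded cost $\mathsf c$ and a bounded activation $\mathsf f$ that is Lipschitz in the parameter. There the second derivative is a third joint cumulant under the policy, and it is bounded by $2\|\mathsf c\|_\infty\|\mathsf f\|_\infty^2\|h\|_1^2$. Hence $\sigma_i>2\|\mathsf c\|_\infty\|\mathsf f\|_\infty^2$ suffices for all learning rates, reference measures and dimensions.

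## 3 Main results on non-convergence

An *attracting cycle* is a non-constant periodic solution $(z_t^\circ)$ of (2) whose orbit has a $\mathcal W$-neighbourhood from which every solution satisfies $\mathcal W(z_t,z^\circ_{t+t_0})\to0$ for some $t_0$. Throughout this section, $d\ge1$ is arbitrary and $\xi_1,\xi_2$ are any reference measures allowed by Assumption 2.1.

**Theorem 3.1 (Sharpness of the threshold).** Let $\sigma_i,\alpha_i>0$, $\varepsilon_i\ge0$ and $R_i>1$ satisfy $\Theta>1$. Then there is an $F$ satisfying Assumptions 2.1–2.3 with these constants, and with $|g_i|\le\sigma_i\log R_i$, for which (2) has an attracting cycle.

The cycles constructed for Theorem 3.1 have small amplitude. Large cycles exist as well.

**Theorem 3.2 (Large cycles).** Let $\sigma_i=\sigma$, $\alpha_i=\alpha$ and $\varepsilon_i=\varepsilon$ for arbitrary $\sigma,\alpha,\varepsilon>0$. Then there is an $F$ satisfying Assumptions 2.1, 2.2 with an attracting cycle along which each player's strategy traces a set of $\mathrm{TV}$-diameter greater than $2/3$.

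Thus no condition of the form $\sigma\ge\mathrm{const}\cdot\varepsilon$ guarantees convergence. In terms of $C_F$, the critical regularization is determined within a factor of four.

**Corollary 3.3 (Critical regularization).** Fix $\varepsilon,C_F>0$ and any learning rates, and let $\sigma_1=\sigma_2=\sigma$. Consider all $F$ that satisfy Assumption 2.1 with this $C_F$ and Assumption 2.2 with $\varepsilon_1=\varepsilon_2=\varepsilon$.

1. If $\sigma>\dfrac{4C_F}{\log(1+4C_F/\varepsilon)}$, the flow converges exponentially to the MNE for every such $F$.
2. If $\sigma<\dfrac{C_F}{\log(1+C_F/\varepsilon)}$, the flow has an attracting cycle for some such $F$.

At $\varepsilon=0$, every $\sigma>0$ works [8]. Part 2 shows that, for small $\sigma$, a non-convexity of order $C_Fe^{-C_F/\sigma}$ already destroys this conclusion.

**Remark 3.4 (Informal mechanism).** Place the strategies on a circle. Let each best response be a constant baseline with a narrow pulse that is $R$ times higher. A strong coupling between the players drives the pulses quickly around the circle, so the strategies, which are time averages of the responses, stay near the baseline. There the entropy has curvature $1$. Between the baseline and the pulse, however, the logarithm has slope only $1/\Lambda(R)$. The flow therefore behaves as if the regularization were $\sigma/\Lambda(R)$. Appendix B gives the rigorous construction.

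**Remark 3.5.** We do not treat the boundary case $\Theta=1$. Our examples are smooth functions of finitely many moments, with no control on $L_F$. We do not claim that they arise from Markov games.

## A Proofs of the main results in Section 2

For player $i$, densities, brackets and norms are taken with respect to $\xi_i$. Let $J(n,n')=\langle n-n',\log n-\log n'\rangle$ be the symmetrized relative entropy.

By Assumption 2.1, the densities of all best responses lie in an interval $[1/K_0,K_0]$ and are Lipschitz in $z$, uniformly in $x$. On densities with values in such an interval, $J$, $\mathrm{KL}$ and the squared $L^2$ distance are comparable.

Let $z,z'$ have densities $n_i,n_i'$ with bounded logarithms. The function $F+\varepsilon_1\mathrm{KL}(\nu_1|\xi_1)-\varepsilon_2\mathrm{KL}(\nu_2|\xi_2)$ is convex-concave. Adding its four tangent inequalities, from $z$ and $z'$ towards $(\nu_1,\nu_2')$ and $(\nu_1',\nu_2)$, gives
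$$
\sum_i\langle g_i(z)-g_i(z'),n_i-n_i'\rangle\ge-\sum_i\varepsilon_iJ(n_i,n_i').\tag{4}
$$
Now let $z^*$ be a fixed point, with densities $n_i^*$, and let $\psi_i$ be the density of $\Psi_i[z]$. Both $g_i(z^*)+\sigma_i\log n_i^*$ and $g_i(z)+\sigma_i\log\psi_i$ are constant in $x$. Hence (4) yields
$$
\sum_i(\sigma_i-\varepsilon_i)J(n_i,n_i^*)\le\sum_i\sigma_i\langle\log(n_i/\psi_i),n_i-n_i^*\rangle.\tag{5}
$$

**Proof of Lemma 2.4.** The set $\{z:\nu_i\le K_0\xi_i\}$ is convex and $\mathcal W$-compact, and $(\Psi_1,\Psi_2)$ maps it continuously into itself. Schauder's theorem gives a fixed point, which is unique by (5). At this point, each player's convex regularized cost has non-negative directional derivatives, so it is an MNE. A strictly convex-concave function has at most one saddle point. ∎

**Proof of Theorem 2.6.** Put $\alpha_*=\min_i\alpha_i$. Constants below do not depend on $t$.

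*Step 1: Removing the initial condition.* Define $\bar z_t$ by
$$\bar\nu_{i,t}=e^{-\alpha_it}\Psi_i[z_0]+\int_0^t\alpha_ie^{-\alpha_i(t-s)}\Psi_i[z_s]\,\mathrm ds .$$
Then $\nu_{i,t}-\bar\nu_{i,t}=e^{-\alpha_it}(\nu_{i,0}-\Psi_i[z_0])$, so it suffices to prove the claims for $\bar z_t$.

Let $n_i$ and $\psi_i$ be the densities of $\bar\nu_{i,t}$ and $\Psi_i[\bar z_t]$. Since $\bar\nu_{i,t}$ is an average of best responses, we have, uniformly in $x$,
$$
K_0^{-1}\le n_i\le K_0,\qquad\psi_i\le R_in_i,\qquad\dot n_i=\alpha_i(\psi_i-n_i)+O(e^{-\alpha_*t}).\tag{6}
$$
In particular, $t\mapsto\bar z_t$ is $\mathcal W$-Lipschitz, so $g_i=g_i(\bar z_t,x)$ is Lipschitz in $t$, uniformly in $x$. By Fubini's theorem, for almost every $t$ the bounded derivative $\dot g_i$ exists $\xi_i$-almost everywhere. The computations below hold at such times, by dominated convergence.

*Step 2: Two differential relations.* Put $D_i=\alpha_i\sigma_iJ(\psi_i,n_i)$ and
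$$V_i=\sigma_i\mathrm{KL}(n_i|\psi_i)=\sigma_i\langle n_i,\log n_i\rangle+\langle g_i,n_i\rangle+\sigma_i\log\langle1,e^{-g_i/\sigma_i}\rangle .$$
By (6), $\langle g_i+\sigma_i\log n_i,\dot n_i\rangle=-D_i+O(e^{-\alpha_*t})$. Therefore
$$
\frac{\mathrm d}{\mathrm dt}F^\sigma(\bar z_t)=-D_1+D_2+O(e^{-\alpha_*t}),\tag{7}
$$
and
$$\alpha_i\dot V_i=-\alpha_iD_i+\alpha_i\langle\dot g_i,n_i-\psi_i\rangle+O(e^{-\alpha_*t})=-\alpha_iD_i-\langle\dot g_i,\dot n_i\rangle+O(e^{-\alpha_*t}).$$
Apply (4) to $\bar z_{t+h}$ and $\bar z_t$, divide by $h^2$ and let $h\to0$. This gives
$$-\sum_i\langle\dot g_i,\dot n_i\rangle\le\sum_i\varepsilon_i\int\frac{\dot n_i^2}{n_i}\,\mathrm d\xi_i=\sum_i\varepsilon_i\alpha_i^2\int\frac{(\psi_i-n_i)^2}{n_i}\,\mathrm d\xi_i+O(e^{-\alpha_*t}).$$
The function $\Lambda(r)=\int_0^1r^s\mathrm ds$ is increasing, so $(r-1)^2\le\Lambda(R)(r-1)\log r$ for $0<r\le R$. Taking $r=\psi_i/n_i$ bounds the last integral by $\Lambda(R_i)J(\psi_i,n_i)$. With $V=\sum_i\alpha_iV_i$ and $c_i=\alpha_i(1-\theta_i)$, we obtain
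$$
\dot V\le-c_1D_1-c_2D_2+Ce^{-\alpha_*t}.\tag{8}
$$
In the setting of Remark 2.8, (4) holds with $\|n_i-n_i'\|_1^2$ in place of $J$. Pinsker's inequality $\|\psi_i-n_i\|_1^2\le J(\psi_i,n_i)$ then gives (8) with $\theta_i=\varepsilon_i/\sigma_i$.

*Step 3: Proof of part 1.* Let $D=D_1+D_2$ and $\mathcal L=V+\frac{c_2-c_1}2F^\sigma(\bar z_t)$. By (7) and (8),
$$
\dot{\mathcal L}\le-\tfrac12(\alpha_1+\alpha_2)(1-\Theta)\,D+Ce^{-\alpha_*t}.\tag{9}
$$
Since $\mathcal L$ is bounded and Lipschitz, $D$ is integrable. It is also Lipschitz in $t$, so $D\to0$. The curve $\bar z_t$ stays in a compact set, and continuity of $\Psi_i$ shows that each of its limit points is a fixed point.

*Step 4: Proof of parts 2 and 3.* By (5) and the Cauchy–Schwarz inequality,
$$\sum_i\|n_i-n_i^*\|_2^2\le CD.\tag{10}$$
The saddle point property and convexity give
$$F^\sigma(\bar z_t)-F^\sigma(z^*)\le F^\sigma(\bar z_t)-F^\sigma(\nu_1^*,\bar\nu_{2,t})\le\sigma_1\langle\log(n_1/\psi_1),n_1-n_1^*\rangle\le CD.$$
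The lower bound $-CD$ follows symmetrically. Since also $0\le V\le D$, the function $\mathcal L$ is within $CD$ of its limit.

Integrating (9) over $[t,\infty)$ shows that $I(t)=\int_t^\infty D$ satisfies $I\le C(-\dot I+e^{-\alpha_*t})$. Thus $I$ decays exponentially. So does $D$, because its Lipschitz continuity gives $D^2\le CI$. Since $\xi_i$ has a finite second moment, $\|n_i-n_i^*\|_2$ controls both $\mathrm{TV}$ and $\mathcal W_1$. Part 2 now follows from (10).

For part 3, note that the game is convexified and that $0<c_*:=\min_ic_i\le\alpha_*$. By (8), $\dot V\le-c_*V+Ce^{-\alpha_*t}$, so $V\le C(1+t)e^{-c_*t}$. We conclude using $D\le CV$ and (10). ∎

**Proof of Proposition 2.5.** Take $\varepsilon_2=0$ and $\nu_{2,t}\equiv\xi_2$, so that $D_2=0$. By (7), $\mathcal L=F^\sigma(\bar z_t)$ satisfies $\dot{\mathcal L}\le-D+Ce^{-\alpha_*t}$. Step 3 and the proof of part 2 apply with this $\mathcal L$. ∎

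**Proof of Proposition 2.7.** We drop the index $i$ and put $p=\varepsilon/(\sigma-\varepsilon)$. The corrected response has density $\tilde\psi=\psi^{1+p}n^{-p}/\tilde Z$, where $\tilde Z\ge1$ by Jensen's inequality. On probability densities with bounded logarithm, the flow is a locally Lipschitz ODE in the supremum norm.

Wherever $n\ge K_0$ we have $\tilde\psi\le n$, so $n$ stays bounded above. Let $c=\min\{\inf n_0,\,2^{-p}K_0^{-1-2p}\}$. As long as $\inf n\ge c/2$, we have $\tilde Z\le(2K_0/c)^p$, and hence $\tilde\psi\ge c$ wherever $n\le c$. Thus $n\ge c$ for all times, and the solution is global.

Now repeat Step 2 with $(g_i+\varepsilon_i\log n_i,\ \sigma_i-\varepsilon_i,\ 0)$ in place of $(g_i,\sigma_i,\varepsilon_i)$. There are no error terms, so $\dot V\le-\alpha_*V$. The bounds (10) and $D\le CV$ hold as before and give the claim. ∎

## B Proofs of the main results in Section 3

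We first give conditions under which a rotating wave can be made into an attracting cycle. We then construct the two waves that we need. The auxiliary Lemmas C.1 and C.2 are proved in Appendix C.

### B.1 Games with a prescribed rotating wave

We regard $E=\mathbb C^N$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}\sum_ku_k\bar v_k$. Let $\Omega=\operatorname{diag}(\mathrm ik)_{k=1}^N$ and $T_\tau=e^{\tau\Omega}$. For a parameter $\kappa\in[0,1]$, put
$$w_i=\alpha_i\sigma_i,\qquad\omega_{ik}=k^2+\kappa^2\alpha_i^2.$$
The wave will have period $2\pi\kappa$. The value $\kappa=0$ serves only as a limiting case.

For $i=1,2$, let $P_i$ be a compactly supported $T$-invariant probability measure on $E$ with $\int a\otimes a\,\mathrm dP_i=\mathrm{Id}$. Invariance forces its mean to be zero. Given $u_i\in(0,\infty)^N$, define
$$S_i(u)=\frac{\int ae^{\langle u,a\rangle}\mathrm dP_i}{\int e^{\langle u,a\rangle}\mathrm dP_i},\qquad Z_i=\int e^{\langle u_i,a\rangle}\mathrm dP_i,\qquad s_i=S_i(u_i),\qquad\Sigma_i=DS_i(u_i).$$
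Here $\Sigma_i$ is a positive definite covariance matrix. Since $S_i$ commutes with $T_\tau$, we have $\Sigma_i\Omega u_i=\Omega s_i$.

**Definition B.1 (Wave data).** The pairs $(P_i,u_i)$, together with real numbers $\lambda_i,e_i,K$, are *wave data* if the following conditions hold.

- **(W1)** We have $s_i\in(0,\infty)^N$, and $m_k:=w_iu_{ik}s_{ik}/\omega_{ik}$ does not depend on $i$.
- **(W2)** We have $\lambda_1+\lambda_2=\alpha_1+\alpha_2$. The numbers $\vartheta_{ik}:=(e_is_{ik}-\lambda_iw_iu_{ik})s_{ik}$ satisfy $\vartheta_{i1}/\omega_{i1}>\sum_k\max\{-\vartheta_{ik},0\}$.
- **(W3)** We have $e_i<b_i:=\alpha_i^2\varepsilon_i/K$ and
$$K>K_i:=(1+2\pi\kappa\alpha_i)\sup_{a\in\operatorname{supp}P_i}\frac1{2\pi Z_i}\int_0^{2\pi}e^{\langle T_\tau u_i,a\rangle}\mathrm d\tau.$$

Given wave data, set
$$X_i=(\Omega+\kappa\alpha_i)^{-1}s_i,\quad \dot X_i=\Omega X_i,\quad p_i=-\lambda_iw_i(\Omega+\kappa\alpha_i)^{-1}u_i,\quad q_i=p_i+e_iX_i.$$
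Then $q_{ik}\bar X_{ik}=\vartheta_{ik}/\omega_{ik}$. Since $1-\cos k\tau\le k^2(1-\cos\tau)$, (W2) gives some $c>0$ with
$$
\langle q_i,X_i\rangle-\langle T_\tau q_i,X_i\rangle=\sum_k\frac{\vartheta_{ik}}{\omega_{ik}}(1-\cos k\tau)\ge c(1-\cos\tau).\tag{11}
$$
In particular $\langle\Omega q_i,\dot X_i\rangle>0$. We may therefore define
$$H_i=\frac{\Omega q_i\otimes\Omega q_i}{\langle\Omega q_i,\dot X_i\rangle}-e_i\mathrm{Id},\qquad\text{so that}\quad H_i\dot X_i=\Omega p_i .$$

The coupling between the players will be the invertible complex diagonal matrix $A$ given by
$$
A_kX_{2k}\bar X_{1k}=-m_k\big(\mathrm ik+\kappa(\alpha_1-\lambda_1)\big).\tag{12}
$$
A direct computation gives $(w_iu_i+\kappa p_i)_k\bar X_{ik}=m_k(\mathrm ik+\kappa(\alpha_i-\lambda_i))$. Since $\alpha_2-\lambda_2=-(\alpha_1-\lambda_1)$, it follows that
$$
AX_2=-(w_1u_1+\kappa p_1),\qquad A^*X_1=w_2u_2+\kappa p_2.\tag{13}
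$$

Finally, define an operator $\mathcal A$ on $E\times E$ by
$$
\begin{aligned}
(\mathcal A\zeta)_1&=-(\Omega+\kappa\alpha_1)\zeta_1-w_1^{-1}\Sigma_1(\kappa H_1\zeta_1+A\zeta_2),\\
(\mathcal A\zeta)_2&=-(\Omega+\kappa\alpha_2)\zeta_2-w_2^{-1}\Sigma_2(\kappa H_2\zeta_2-A^*\zeta_1).
\end{aligned}
$$
We call the data *stabilizable* if there are symmetric matrices $Q_i\ge0$, with $Q_i\dot X_i=0$, such that
$$\mathcal A-\operatorname{diag}(w_1^{-1}\Sigma_1Q_1,\ w_2^{-1}\Sigma_2Q_2)\tag{14}$$
has $0$ as an algebraically simple eigenvalue and all its other eigenvalues in the open left half-plane.

**Proposition B.2 (Realization of a wave).** Given stabilizable wave data with $\kappa\in(0,1]$, there is an $F$ satisfying Assumptions 2.1, 2.2 whose flow has an attracting cycle. It can be chosen together with smooth maps $a_i:\mathbb R^d\to\operatorname{conv}\operatorname{supp}P_i$ so that:

**(a)** The map $a_i$ is arbitrarily close in $L^1(\xi_i)$ to a map with law $P_i$. Along the cycle, $\int a_i\,\mathrm d\nu_i$ traces a curve arbitrarily close to $\{\kappa\alpha_iT_\tau X_i\}_\tau$ in Hausdorff distance.

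**(b)** For every $z$ there is $v\in\operatorname{conv}\{T_\tau u_i\}_\tau$ such that, uniformly in $x$,
$$-g_i(z,x)/\sigma_i=\langle v,a_i(x)\rangle+\text{const}+O(\kappa).$$
The implied constant depends only on $\alpha_i,\sigma_i,b_i,e_i$ and on upper bounds for $|X_i|$, $|p_i|$, $(K-K_i)^{-1}$ and the radius of $\operatorname{supp}P_i$.

**Proof.** We take $F(z)=\Phi(y_1,M_1,y_2,M_2)$, where
$$y_i=\frac1{\kappa\alpha_i}\int a_i\,\mathrm d\nu_i,\qquad M_i=\int a_i\otimes a_i\,\mathrm d\nu_i.$$
Then $\Psi_i$ depends on $z$ only through these moments. They solve the autonomous ODE
$$
\dot y_i=\frac1\kappa\int a_i\,\mathrm d\Psi_i-\alpha_iy_i,\qquad\dot M_i=\alpha_i\Big(\int a_i\otimes a_i\,\mathrm d\Psi_i-M_i\Big).\tag{15}
$$
Since $\xi_i$ has no atoms, there is a Borel map $a_i:\mathbb R^d\to\operatorname{supp}P_i$ with law $P_i$ under $\xi_i$. We start with this map and a Lipschitz $\Phi$, and we smooth both in Step 3.

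*Step 1: Definition of $\Phi$.* Let $\mathcal K_1$ and $\mathcal K_2$ be the closed $\kappa$-neighbourhoods of $\operatorname{conv}\{T_\tau AX_2\}_\tau$ and $\operatorname{conv}\{T_\tau A^*X_1\}_\tau$. Set
$$\mathcal B(y_1,y_2)=\max_{v\in\mathcal K_1}\min_{v'\in\mathcal K_2}\big\{\langle v,y_1\rangle+\langle v',y_2\rangle-\langle v',A^{-1}v\rangle\big\}.$$
By the minimax theorem, $\mathcal B$ is convex in $y_1$ and concave in $y_2$, with $\nabla_{y_i}\mathcal B\in\mathcal K_i$ almost everywhere. The expression in braces equals
$$\langle y_1,Ay_2\rangle-\langle v'-A^*y_1,\,A^{-1}(v-Ay_2)\rangle.$$
Hence $\mathcal B=\langle y_1,Ay_2\rangle$ near the curve $(T_\tau X_1,T_\tau X_2)$.

By (11), we may apply Lemma C.1 with $(X,q,Q,\gamma)=(X_i,\,q_i,\,Q_i/\kappa,\,b_i-e_i)$. Call the resulting convex function $G_i$. With $\eta_i=(K-K_i)/3$ and $L_i=(b_i|X_i|^2+1)/\eta_i$, define
$$Y_i(y,M)=\max\Big\{-\tfrac{b_i}2|y|^2,\ \ L_i\big(\lambda_{\max}(M)-K+\eta_i\big),\ \ -L_i\eta_i\Big\}.$$
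This function is globally Lipschitz and has three further properties:

- $Y_i+\frac{b_i}2|y|^2$ is convex.
- Where $\lambda_{\max}(M)>K-\eta_i$, the function $Y_i$ equals its second entry, which is convex.
- Near points with $|y|=|X_i|$ and $\lambda_{\max}(M)\le K_i$, it equals its first entry.

We set
$$\Phi=\kappa\mathcal B+\kappa^2\big(G_1(y_1)+Y_1(y_1,M_1)\big)-\kappa^2\big(G_2(y_2)+Y_2(y_2,M_2)\big).$$

*Step 2: The periodic orbit.* Let $\mathcal O$ be the set of points with $(y_1,y_2)=(T_\tau X_1,T_\tau X_2)$ for some $\tau$ and $0\le M_i\le K_i\mathrm{Id}$. Near $\mathcal O$,
$$\Phi=\kappa\langle y_1,Ay_2\rangle+\kappa^2\big(h_1(y_1)-h_2(y_2)\big),\qquad h_i:=G_i-\tfrac{b_i}2|\cdot|^2.$$
The $h_i$ are smooth and $T$-invariant there, with $\nabla h_i(X_i)=p_i$ and $\nabla^2h_i(X_i)=H_i+Q_i/\kappa$. In the time $\tau=t/\kappa$, the equations for $y$ read
$$y_1'=S_1\Big(-\frac{Ay_2+\kappa\nabla h_1(y_1)}{w_1}\Big)-\kappa\alpha_1y_1,\qquad y_2'=S_2\Big(\frac{A^*y_1-\kappa\nabla h_2(y_2)}{w_2}\Big)-\kappa\alpha_2y_2.$$
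By (13), $y_i=T_\tau X_i$ is a solution. Along it, $\Psi_i$ has density $\psi_{i,\tau}=e^{\langle T_\tau u_i,a_i\rangle}/Z_i$.

The equation for $M_i$ then has the periodic solution $\int a_i\otimes a_i\,n_{i,\tau}\,\mathrm d\xi_i$, where
$$n_{i,\tau}=\int_0^\infty\kappa\alpha_ie^{-\kappa\alpha_ir}\psi_{i,\tau-r}\,\mathrm dr\le\frac{\kappa\alpha_i}{1-e^{-2\pi\kappa\alpha_i}}\int_0^{2\pi}\psi_{i,r}\,\mathrm dr\le K_i.$$
The last step uses $x/(1-e^{-x})\le1+x$. So (15) has a periodic orbit inside $\mathcal O$.

In the rotating coordinates $T_{-\tau}y_i$, the $y$-system is autonomous, and its Jacobian at $(X_1,X_2)$ is the matrix (14). The $y$-system does not involve $M_i$, so the remaining Floquet multipliers are $e^{-2\pi\kappa\alpha_i}$. Since $T_{2\pi}=\mathrm{Id}$, the multiplier $1$ is simple and all others have modulus less than $1$.

*Step 3: Smoothing.* A periodic orbit with such multipliers persists under $C^1$-small perturbations of the vector field, and it attracts nearby solutions with an asymptotic phase [4, Chapters 13 and 16].

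We mollify $\Phi$ at a scale smaller than $\min_i\eta_i$. We also set $a_i$ to zero outside a large ball and mollify it, which keeps its values in $\operatorname{conv}\operatorname{supp}P_i$. These changes can be made arbitrarily small in $C^2$ near $\mathcal O$ and in $L^1(\xi_i)$, respectively. They therefore perturb (15) arbitrarily little in $C^1$ near the orbit. The resulting $F$ is a smooth function of moments of smooth compactly supported functions, so it satisfies Assumption 2.1.

Let $\Psi^\circ_{i,t}$ be the responses along the perturbed orbit, and put
$$\nu^\circ_{i,t}=\int_0^\infty\alpha_ie^{-\alpha_ir}\Psi^\circ_{i,t-r}\,\mathrm dr.$$
With $\Psi_i=\Psi_{i,t}^\circ$ prescribed, (15) is linear and has a unique periodic solution. Hence the moments of $z^\circ_t$ coincide with the perturbed orbit, and $z^\circ$ solves (2).

If $z_0$ is $\mathcal W$-close to this cycle, its moments are close to the orbit and converge to it with some phase $t_0$. The density of $\Psi_i[z_t]-\Psi^\circ_{i,t+t_0}$ then tends to zero uniformly. Duhamel's formula gives $\mathcal W(z_t,z^\circ_{t+t_0})\to0$. So the cycle is attracting, and (a) holds.

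For (b), recall that $\nabla_{y_i}\mathcal B\in\mathcal K_i$, and that mollification preserves this inclusion. By (13), $\mathcal B$ contributes $\langle v,a_i\rangle+O(\kappa)$ to $-g_i/\sigma_i$. The Lipschitz constants of $G_i$ and $Y_i$ do not depend on $Q_i/\kappa$, so these terms contribute $O(\kappa)$.

*Step 4: Assumption 2.2.* Fix the opponent's strategy, and consider a segment $n_s=n_0+sh$ between two densities of finite entropy. The entropy is continuous on $[0,1]$ and has second derivative $\int h^2/n_s\,\mathrm d\xi_i$ on $(0,1)$.

Where $\lambda_{\max}(M_i)\ge K$, the properties in Step 1 give $\frac{\mathrm d^2}{\mathrm ds^2}F_i\ge0$. Elsewhere, they and the Cauchy–Schwarz inequality give
$$\frac{\mathrm d^2}{\mathrm ds^2}F_i\ge-\frac{b_i}{\alpha_i^2}\Big|\int a_ih\,\mathrm d\xi_i\Big|^2\ge-\frac{b_i\lambda_{\max}(M_i)}{\alpha_i^2}\int\frac{h^2}{n_s}\,\mathrm d\xi_i\ge-\varepsilon_i\int\frac{h^2}{n_s}\,\mathrm d\xi_i .$$
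Thus $F_i+\varepsilon_i\mathrm{KL}(\cdot|\xi_i)$ is convex. ∎

### B.2 Construction of the waves

The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. We write $c_k(U)=\int_{\mathbb T}U(\phi)\sqrt2\cos k\phi$ for $k\ge1$.

**Proof of Theorem 3.1.**

*Step 1: Choice of constants.* Since $\Theta>1$, we can choose $r_i\in(1,R_i)$, $K>1$ and $e_i<\alpha_i^2\varepsilon_i/K$ with
$$\sum_ie_i\Lambda(r_i)/w_i>\alpha_1+\alpha_2.$$
We then choose $\lambda_i<e_i\Lambda(r_i)/w_i$ with $\lambda_1+\lambda_2=\alpha_1+\alpha_2$. The numbers $e_i$ and $\lambda_i$ may be negative, as they are when $\varepsilon_i=0$.

Put $\rho_i=r_i^{-\delta}\Lambda(r_i)$. Fix $\delta\in(0,\frac12)$ so small that
$$
1+\delta r_i<K,\qquad r_i(1+\delta r_i)<R_i,\qquad\min_{1\le Z\le1+\delta r_i}\big(e_i\rho_i/Z-\lambda_iw_i\big)>0.\tag{16}
$$

Let $f=\mathbf 1_{[-\pi\delta,\pi\delta]}-\delta$, and let $f_N$ be its Fejér mean of degree $N$. Then $f_N$ is even, has mean zero, takes values in $[-\delta,1-\delta]$, and converges to $f$ in $L^2$. Since $f$ takes only two values,
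$$
e^{f\log r_i}=\text{const}+\rho_if\log r_i.\tag{17}
$$
We will also use the following consequence of the convexity of the exponential. For any random variable $U$,
$$
\mathbb EU=0\ \text{ and }\ -\delta\le U/\log r_i\le1-\delta\quad\Longrightarrow\quad1\le\mathbb Ee^U\le1+\delta r_i.\tag{18}
$$

*Step 2: The measures $P_i$.* Consider $N+1$ copies of $\mathbb T$, indexed by $j=0,\dots,N$, together with one extra point $*$. Define a function $U_i$ on this space by
$$U_{i0}=f_N\log r_i,\qquad U_{ij}(\phi)=\delta\log r_i\,\cos j\phi\quad(j\ge1),\qquad U_i(*)=0.$$
Circle $0$ carries the pulse. The other circles will have very small mass and serve only to enforce (W1).

Give circle $0$ the mass $\mu_{i0}=\mu/(w_i\rho_i\log^2r_i)$, where $\mu>0$ is fixed so that $r_i\mu_{i0}\le\frac12$ for both players. For $k\le N$, put
$$\gamma_{ik}=w_i\mu_{i0}\,c_k(U_{i0})\,c_k(e^{U_{i0}}),\qquad\gamma_k=\max\{\gamma_{1k},\gamma_{2k},0\}+N^{-2}.$$
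By (17), all three sequences, extended by zero, converge in $\ell^1$ to $(\mu c_k(f)^2)_k$ as $N\to\infty$.

The number $I_i=\int_{\mathbb T}U_{ik}e^{U_{ik}}$ is positive and independent of $k\ge1$ and $N$. Give circle $k\ge1$ the mass
$$\mu_{ik}=\frac{\gamma_k\omega_{ik}/k^2-\gamma_{ik}}{w_iI_i}>0.$$
At $\kappa=0$ we have $\sum_{k\ge1}\mu_{ik}\to0$ as $N\to\infty$. Hence, for large $N$ and then small $\kappa$, we can give $*$ a positive mass so that the resulting measure $\mu_i$ satisfies $\int e^{U_i}\mathrm d\mu_i=1$.

Let $Z_i$ be the reciprocal of the total mass of $\mu_i$. Define
$$u_{ik}=\Big(Z_i\sum_j\mu_{ij}c_k(U_{ij})^2\Big)^{1/2}>0,\qquad \mathsf a_{ik}(\phi,j)=\frac{\sqrt2\,c_k(U_{ij})}{u_{ik}}e^{\mathrm ik\phi},\qquad \mathsf a_i(*)=0,$$
and let $P_i$ be the law of $\mathsf a_i$ under $Z_i\mu_i$. This law is $T$-invariant with identity covariance, and $\langle u_i,\mathsf a_i\rangle=U_i$. So $Z_i$ has the same meaning as in Section B.1, and $1\le Z_i\le1+\delta r_i$ by (18).

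Since the $U_{ij}$ are even, $s_i$ is real, and
$$
u_{ik}s_{ik}=\sum_j\mu_{ij}\,c_k(U_{ij})\,c_k(e^{U_{ij}})=\frac{\gamma_{ik}}{w_i}+\mu_{ik}I_i=\frac{\gamma_k\omega_{ik}}{w_ik^2}.\tag{19}
$$
This proves (W1).

*Step 3: Conditions (W2) and (W3).* First let $\kappa=0$. Applying (18) on each circle gives $K_i\le1+\delta r_i<K$, which is (W3).

By (19) and the Cauchy–Schwarz and Bessel inequalities,
$$\Big|s_i-\frac{\rho_i}{Z_i}u_i\Big|^2\le\sum_j\mu_{ij}\operatorname{Var}_{\mathbb T}\big(e^{U_{ij}}-\rho_iU_{ij}\big).$$
The right side tends to zero as $N\to\infty$. For $j=0$ this follows from (17), and the other circles have bounded profiles and vanishing total mass.

Since $|u_i|$ stays bounded, so does $|s_i|$. Up to an error that vanishes in $\ell^1$, we therefore have
$$\vartheta_{ik}=(e_i\rho_i/Z_i-\lambda_iw_i)\,\gamma_k/w_i.$$
By (16), the right side is positive for all $k$. For $k=1$ it is bounded away from zero, because $c_1(f)\neq0$. Hence (W2) holds for large $N$.

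Fix such an $N$. All the data depend continuously on $\kappa$, so (W2) and (W3) persist for small $\kappa>0$. By Lemma C.2(a), the data are then stabilizable.

*Step 4: The range of the responses.* Apply Proposition B.2. The constant in its part (b) is uniform as $\kappa\to0$.

For $v\in\operatorname{conv}\{T_\tau u_i\}_\tau$ and $a\in\operatorname{conv}\operatorname{supp}P_i$, we have
$$-\delta\le\langle v,a\rangle/\log r_i\le1-\delta.$$
Since $P_i$ has mean zero, (18) gives $\int e^{\langle v,a\rangle}\mathrm dP_i\in[1,1+\delta r_i]$. By part (a), we may assume that $\int e^{\langle v,a_i\rangle}\mathrm d\xi_i$ differs from this integral by a factor of at most $e^\kappa$, uniformly in $v$. Part (b) now yields
$$\Psi_i[z]\le e^{O(\kappa)}\,r_i(1+\delta r_i)\,\Psi_i[z'],\qquad|g_i|\le\operatorname{osc}_xg_i\le\sigma_i\big(\log r_i+O(\kappa)\big).$$
For small $\kappa$, (16) gives Assumption 2.3 and $|g_i|\le\sigma_i\log R_i$. ∎

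**Proof of Theorem 3.2.** Rescaling time, we may assume $\alpha=1$. We use the same data for both players and drop the index $i$. Take
$$\kappa=\lambda=1,\qquad K=8,\qquad e=\varepsilon/9,\qquad u_k=(2N)^{-1/2},$$
and let $P$ be the law of $\sqrt2(\mathrm e^{\mathrm ik\phi})_{k\le N}$ for uniform $\phi$. Condition (W3) holds because $1+2\pi<8$.

Put $U(\phi)=N^{-1/2}\sum_{k\le N}\cos k\phi$ and $\psi=\exp(U)/Z$, and let $\Delta_k=\int_{\mathbb T}(1-\cos k\phi)\psi$. Then $s_k=\sqrt2(1-\Delta_k)$.

We have $U\ge\sqrt N-1$ for $|\phi|\le N^{-2}$. Since $\int\psi\log\psi\ge0$, this gives
$$\int_{\mathbb T}U\psi\ge\log Z\ge\sqrt N-1-\log(\pi N^2).$$
Hence $\bar\Delta:=N^{-1}\sum_{k\le N}\Delta_k\to0$. Averaging the inequality $\Delta_k\le2\Delta_j+2\Delta_{|k-j|}$ over $1\le j\le N$ gives $\Delta_k\le6\bar\Delta$.

Thus $s_k\to\sqrt2$ and $u_k\to0$, uniformly in $k\le N$. For large $N$, all $s_k$ and $\vartheta_k$ are positive, which gives (W1) and (W2). Lemma C.2(b) and Proposition B.2 then provide an attracting cycle.

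The first coordinate of $X$ has modulus $s_1/\sqrt2\to1$, while the first coordinate of $a$ has modulus at most $\sqrt2$. Comparing $\tau=0$ with $\tau=\pi$ in Proposition B.2(a) shows that the $\mathrm{TV}$-diameter can be made at least $1/\sqrt2-o(1)$. This exceeds $2/3$ for large $N$. ∎

**Proof of Corollary 3.3.** If $R_1=R_2=e^{B/\sigma}$, then $\Theta=\theta_i=\varepsilon(e^{B/\sigma}-1)/B$. This is decreasing in $\sigma$ and equals $1$ at $\sigma=B/\log(1+B/\varepsilon)$. For part 1, apply Theorem 2.6 with $B=4C_F$. For part 2, apply Theorem 3.1 with $B=C_F$. ∎

## C Auxiliary results for rotating waves

The first lemma shows that curvature transversal to the orbit can be prescribed freely, with no effect on the gradient bound.

**Lemma C.1 (Convex interpolation).** Let $X,q\in E$ satisfy $\langle q,X\rangle-\langle T_\tau q,X\rangle\ge c(1-\cos\tau)$ for some $c>0$ and all $\tau$. Let $\gamma>0$, and let $Q\ge0$ be symmetric with $Q\Omega X=0$. Then there is a convex $T$-invariant function $G$, smooth near $X$, such that
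$$\nabla G(X)=q+\gamma X,\qquad\nabla^2G(X)=\frac{\Omega q\otimes\Omega q}{\langle\Omega q,\Omega X\rangle}+\gamma\mathrm{Id}+Q,\qquad\operatorname{Lip}G\le|q|+\gamma(|X|+1)+1.$$

**Proof.** Let $G^{(1)}(y)=\max_\tau\langle T_\tau q,y\rangle$. At $y=X$, the maximizer $\tau=0$ is unique and non-degenerate. By the implicit function theorem, $G^{(1)}$ is smooth near $X$. Its gradient at $X$ is $q$, and its Hessian there is $\Omega q\otimes\Omega q/\langle\Omega q,\Omega X\rangle$.

Let $G^{(2)}$ equal $\frac\gamma2|y|^2$ for $|y|\le|X|+1$, and extend it as a radial $C^1$ function that is affine in $|y|$ outside this ball.

The hypothesis implies that $T_\tau X\ne X$ for $\tau\notin2\pi\mathbb Z$. So each point of a thin tube around the orbit of $X$ can be written uniquely as $y=T_\tau(X+\mathsf n(y))$, with $\mathsf n(y)$ small and orthogonal to $\Omega X$. The map $\mathsf n$ is smooth and $T$-invariant, and $D\mathsf n(X)$ is the orthogonal projection onto $(\Omega X)^\perp$.

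Take a smooth invariant cutoff $\chi\ge0$ that equals $1$ near the orbit and is compactly supported in the intersection of the tube with $\{|y|<|X|+1\}$. For $\eta>0$, set
$$G^{(3)}(y)=\chi(y)\,\varrho(\mathsf n(y)),\qquad\varrho(v)=\eta\sqrt{\eta^2+\langle Qv,v\rangle}.$$
The function $\varrho$ is convex, with $\nabla\varrho(0)=0$ and $\nabla^2\varrho(0)=Q$. Hence $\nabla G^{(3)}(X)=0$ and $\nabla^2G^{(3)}(X)=Q$.

On bounded sets, both $\varrho$ and $\nabla\varrho$ are $O(\eta)$. Therefore $|\nabla G^{(3)}|\le C\eta$ and $\nabla^2G^{(3)}\ge-C\eta\,\mathrm{Id}$. For small $\eta$, the sum $G^{(2)}+G^{(3)}$ is convex, and $G=G^{(1)}+G^{(2)}+G^{(3)}$ has the stated properties. ∎

The matrices $Q_i$ cannot directly damp a phase difference between the two players. The next lemma damps it indirectly, through one further direction.

**Lemma C.2 (Stabilization).** Wave data are stabilizable in each of the following cases.

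**(a)** They belong to a family of wave data indexed by $\kappa\in[0,\kappa_0]$, with $N,\lambda_i,e_i$ fixed and $u_i,s_i,\Sigma_i$ continuous in $\kappa$, and $\kappa$ is sufficiently small.

**(b)** The two players have the same parameters and the same data, and $\kappa\alpha_i=1$.

**Proof.** Equip $E\times E$ with the inner product $[\zeta,\zeta']=\sum_iw_i\langle\Sigma_i^{-1}\zeta_i,\zeta_i'\rangle$ and its norm $\|\cdot\|$. Put $v_1=(\dot X_1,0)$ and $v_2=(0,\dot X_2)$. The operators that may be subtracted from $\mathcal A$ in (14) are exactly the block-diagonal operators that are self-adjoint and non-negative for $[\cdot,\cdot]$ and vanish on $v_1$ and $v_2$.

*Step 1: The phase directions.* We use (13) together with $(\Omega+\kappa\alpha_i)\dot X_i=\Sigma_i\Omega u_i$ and $H_i\dot X_i=\Omega p_i$. These give, for every $\kappa$,
$$
\mathcal Av_1=-\mathcal Av_2=\big(w_1^{-1}\Sigma_1A\dot X_2,\ w_2^{-1}\Sigma_2A^*\dot X_1\big).\tag{20}
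$$
Until the last paragraph of the proof, assume that $\kappa=0$ or that case (b) holds. Either way, $\kappa(\alpha_1-\lambda_1)=0$. Then (12) gives $\langle\dot X_1,A\dot X_2\rangle=0$, so $\mathcal Av_1$ is orthogonal to $v_1$ and $v_2$.

*Step 2: A third direction.* Let $\zeta=(\zeta_1,0)$ with $\zeta_1=(\Omega+\kappa\alpha_1)^{-1}\dot X_1$. From (12), (20) and $X_{1k}\bar p_{1k}=-\lambda_1m_k$, we obtain
$$[\mathcal Av_1,\zeta]=[\mathcal A\zeta,v_2]=\langle\zeta_1,A\dot X_2\rangle=\sum_k\frac{k^4m_k}{\omega_{1k}}=:c_0>0,$$
$$[\mathcal A\zeta,v_1]=-\|v_1\|^2-\kappa\langle\zeta_1,\Omega p_1\rangle=-\|v_1\|^2+\kappa^2\lambda_1\alpha_1\sum_k\frac{k^2m_k}{\omega_{1k}}.$$
Define the linear functional $\ell=[\cdot,v_1]/\|v_1\|^2-[\cdot,v_2]/\|v_2\|^2$. Then $\ell(\mathcal A\zeta)\le-1$. This is immediate when $\kappa=0$. In case (b) it follows from $\|v_1\|=\|v_2\|$, $\kappa^2\lambda_1\alpha_1=1$ and $k^2\le k^4$.

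Let $v_3$ be the component of $\zeta$ orthogonal to $v_1$. By Step 1, we still have $[\mathcal Av_1,v_3]=c_0$ and $\ell(\mathcal Av_3)\le-1$. In particular $v_3\ne0$.

*Step 3: Choice of the damping.* Let $\mathcal N=\operatorname{span}\{v_1,v_2,v_3\}$. Let $\Pi_3$ and $\Pi^\perp$ be the orthogonal projections onto $\mathbb Rv_3$ and $\mathcal N^\perp$. Both are block-diagonal, so for $\beta,\beta'>0$ the operator
$$\mathcal A_{\beta,\beta'}=\mathcal A-\beta\Pi_3-\beta'\Pi^\perp$$
has the form (14).

Its compression to $\mathcal N$ vanishes on $v_1+v_2$. On the quotient of $\mathcal N$ by this vector, in the basis $(v_1,v_3)$, the compression has the matrix
$$\begin{pmatrix}0&\ell(\mathcal Av_3)\\ c_0/\|v_3\|^2&[\mathcal Av_3,v_3]/\|v_3\|^2-\beta\end{pmatrix}.$$
The determinant is positive. We fix $\beta$ so large that the trace is negative, so that both eigenvalues have negative real part.

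Now let $\beta'\to\infty$. Since $\mathcal A_{\beta,\beta'}/\beta'\to-\Pi^\perp$, all but three eigenvalues equal $-\beta'(1+o(1))$. The characteristic polynomial, divided by $(\beta')^{\dim\mathcal N^\perp}$, converges locally uniformly to that of the compression. Hence the other three eigenvalues converge to those of the compression. One of them is exactly $0$, by (20). So a large $\beta'$ stabilizes the data, which proves (b).

For (a), choose $\beta$ and $\beta'$ at $\kappa=0$, and define $\mathcal A_{\beta,\beta'}$ by the same formulas for small $\kappa>0$. This operator depends continuously on $\kappa$, and by (20) it still vanishes on $v_1+v_2$. So $0$ remains a simple eigenvalue, and the other eigenvalues remain in the open left half-plane. ∎
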